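\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumitem}
\usepackage[round,authoryear]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\cX}{\mathcal X}
\newcommand{\sX}{\mathscr X_n}
\newcommand{\cB}{\mathcal B}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\hM}{\widehat{\mathcal M}}
\newcommand{\pf}{p_{\mathrm{floor}}}
\newcommand{\hd}{h_{\mathrm{DAP}}}
\newcommand{\one}{\mathbf 1}
\newcommand{\dist}{\operatorname{dist}}

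\title{A Short Proof of Global Convergence for\\ Differentially Private Modal Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent The modes of a density can be estimated under differential privacy by noisy gradient ascent from many starting points. Bhattacharjee and Auddy (2026) introduced such a method, DP-GRAMS. Their main theorem states that it recovers all modes of a locally $\beta$-H\"older density, $\beta>2$, with mean squared error $O\big((\frac{\log n}{n})^{\frac{2(\beta-1)}{d+2\beta}}\big)+O\big((\frac{\mathrm{polylog}(n,\delta)}{n^2\varepsilon^2})^{\frac{\beta-1}{d+\beta}}\big)$. We give a short, self-contained proof of this rate. The iterates are compared with the population ascent map, which contracts near each mode, and the starting points meet every basin by the pigeonhole principle. No Hessian estimate and no analysis of the exponential mechanism is needed. Two examples show that the theorem is false exactly as printed, so we repair it by screening the trajectories before they are merged, at no privacy cost. Every mode is then recovered under the original assumptions on the density. The further claim that nothing else is released, which no estimator can meet under those assumptions, is proved for continuously differentiable densities.
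\end{abstract}

\section{Introduction}

The modes of a density locate its subpopulations, and the classical way to find them is to climb a kernel density estimate \citep{fukunaga}. When the observations are sensitive, the climb must not reveal any one of them. \citet{BA}, henceforth BA, designed \textsc{DP-GRAMS} for this purpose. The method privately draws $k\asymp M\log n$ starting points, called anchors, where $M$ is the number of modes. It runs $T\asymp\log n$ steps of noisy minibatch ascent from each anchor and merges the endpoints. The main result of BA, their Theorem~4.5, says that for all samples outside a set of probability $O(n^{-2})$, the output consists of one point per mode, each with conditional mean squared error of order
\begin{equation}\label{eq:rate}
R_n:=\Big(\frac{\log n}{n}\Big)^{\frac{2(\beta-1)}{d+2\beta}}
+\Big(\frac{T\log^3(n/\delta)}{n^2\varepsilon^2}\Big)^{\frac{\beta-1}{d+\beta}}.
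\end{equation}
(BA leave the polylogarithm unspecified; $\log^3(n/\delta)$ is the one we obtain.) Their proof passes through nineteen lemmas and six propositions.

We derive \eqref{eq:rate} from three observations.
\begin{enumerate}
\item \textbf{Contraction:} each step is a step of the population ascent map plus an additive error. One recursion then shows both that a trajectory stays in its basin and that it converges at the right rate. This removes the Hessian of the estimate, the logarithm of the estimate, and the separate argument for basin retention.
\item \textbf{Concentration:} a minibatch is itself an i.i.d.\ sample, so one uniform bound serves the full sample and all minibatches.
\item \textbf{Coverage:} the anchors are kept apart from each other, so by the pigeonhole principle they spread over the whole search region. Their distribution is irrelevant, and no lower bound on the initialization budget is needed.
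\end{enumerate}

The printed theorem needs two amendments, and Proposition~\ref{prop:counter} gives a counterexample for each. First, trajectories that start outside the basins can survive the merge, even for a $C^\infty$ density. We discard them by a test that looks only at iterates already computed. Second, the assumptions of BA impose no regularity away from the modes, and under them no estimator can release the modes and nothing else. For that one assertion we assume a $C^1$ density. The initialization, the ascent, the noise and both merge rules are those of BA. The rate is the same, including the power of $\log n$ in the first term, and the exceptional probability improves to $n^{-4}$. We also prove the full conclusion, with neither amendment, on the initialization event on which the argument of BA relies.

\paragraph{Related work.}
BA is the closest work, and we know of no other proof of its theorem. Private estimation of a single mode was studied by \citet{pacchiano}, and the nonprivate rate goes back to \citet{tsybakov90}. Our tools are not new. Treating a sample iteration as a perturbed population contraction is the scheme of \citet{BWY}, whose induction for the EM algorithm we follow. \citet{ABL} analyze private gradient descent under local strong convexity, and \citet{AMP} compare sample and population ascent paths of a density. The bias calculation is the usual one for higher-order kernels \citep{tsybakov09}, uniformity comes from the usual net argument, and coverage is the familiar comparison of packings with coverings. False modes have been removed by level-set pruning \citep{DK,JK} and by testing the Hessian at each candidate \citep{GPVW}; our screening test is a first-order relative of the latter. What we add is the reduction of the theorem to these tools, together with the repair.

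\medskip
\noindent\textbf{Organization.}
Section~\ref{sec:background} fixes notation and Section~\ref{sec:algorithm} describes the algorithm. The results are in Section~\ref{sec:theory}, followed by comments in Section~\ref{sec:discussion}. Appendix~\ref{sec:proofs} contains all proofs.

\section{Background}\label{sec:background}

\subsection{Modes and Kernel Estimates}

Let $\cX=(X_1,\dots,X_n)$ be an i.i.d.\ sample from a density $p$ on $\R^d$. As in BA, a \emph{mode} is a strict local maximizer of $p$. It is convenient to treat a density and its gradient as one vector in $\R^{1+d}$. For a kernel $K$, a bandwidth $h$ and $\cB\subseteq[n]$, put
\[
v_i(x)=\Big(\frac1{h^d}K\Big(\frac{x-X_i}{h}\Big),\ \frac1{h^{d+1}}\nabla K\Big(\frac{x-X_i}{h}\Big)\Big),
\qquad
V_\cB=\frac1{|\cB|}\sum_{i\in\cB}v_i .
\]
Thus $V_\cB$ is the kernel estimate of $V:=(p,\nabla p)$, and its mean is $\bar V:=\EE v_1$. The stabilized score of BA is $\Psi(V_\cB(x))$, where
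\[
\Psi(u,v)=\frac{\operatorname{clip}_A(v)}{\max\{u,\pf\}}
\]
and $\operatorname{clip}_A$ is the projection onto the ball $\overline B(0,A)$. The map $\Psi$ is bounded and Lipschitz, being a product of two bounded Lipschitz maps. Also, $\Psi(u,v)$ is a positive multiple of $v$.

\subsection{Two Standard Inequalities}

Bernstein's inequality \citep[Chapter~2]{BLM} states that the mean $\bar Y$ of $N$ i.i.d.\ variables with $|Y_i|\le b$ and variance at most $\nu$ satisfies
\begin{equation}\label{eq:bernstein}
\Pr(|\bar Y-\EE Y_1|>s)\le2\exp\Big(-\frac{Ns^2}{2\nu+4bs/3}\Big).
\end{equation}
For fixed $\cX$ and $x$, and a uniformly random $m$-subset $\cB$ of $[n]$, the variance formula for sampling without replacement gives
\begin{equation}\label{eq:variance}
\EE_\cB\|V_\cB(x)-V_{[n]}(x)\|^2\le\frac1{mn}\sum_{i=1}^n\|v_i(x)\|^2 .
\end{equation}

\section{The Private Mode Seeking Algorithm}\label{sec:algorithm}

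The first three stages below make up \textsc{DP-GRAMS}. The initialization has privacy budget $\varepsilon_{\mathrm{init}}>0$. The ascent has budget $(\varepsilon,\delta)$, so our $\varepsilon$ is the $\varepsilon_{\mathrm{modes}}$ of BA.

\medskip
\noindent\textbf{Initialization.}
Let $\cQ$ be a public closed box. At first every point of the grid $\cQ\cap\hd\mathbb Z^d$ is active. The anchors $a_1,\dots,a_k$ are drawn in turn from the active points. A point $g$ has weight $\exp(n\varepsilon_{\mathrm{init}}w(g)/(2k))$, where $w(g)$ is the fraction of the sample within $\hd$ of $g$. After each draw, the grid points at distance at most $\rho$ from the new anchor become inactive. If no active point is left, all are reactivated.

\medskip
\noindent\textbf{Noisy ascent.}
Set $x_{0,\ell}=a_\ell$. In round $t=0,\dots,T-1$, draw a fresh uniform $m$-subset $\cB_t$ of $[n]$ and put
\[
x_{t+1,\ell}=x_{t,\ell}+\eta\big(\Psi(V_{\cB_t}(x_{t,\ell}))+z_{t,\ell}\big),\qquad \ell\in[k].
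\]
Let $\cF_t$ be generated by the sample, the anchors and the rounds before $t$. The noise of BA is correlated across $\ell$. We use only that each $z_{t,\ell}$ is $\mathcal N(0,\sigma^2I_d)$ given $\cF_t$. Here
\begin{equation}\label{eq:sigma}
\begin{gathered}
\sigma=\frac{\Delta\sqrt{2\log(2.5mT/(n\delta))}}{m\log\big(1+n(e^{\varepsilon_{\mathrm{iter}}}-1)/m\big)},\\
\varepsilon_{\mathrm{iter}}=\min\Big\{\log\Big(1+\frac{(e-1)m}n\Big),\ \frac{\varepsilon}{\sqrt{8T\log(2/\delta)}},\ \sqrt{\frac{\varepsilon}{4T}}\Big\},
\end{gathered}
\end{equation}
and $\Delta=c_1h^{-d-1}+c_2h^{-d}$, with constants that depend on $K$, $A$ and $\pf$.

\medskip
\noindent\textbf{Merging.}
The endpoints $x_{T,\ell}$ are divided into groups, and the output $\hM$ is the set of group means. Under the \emph{radius rule}, endpoints at distance at most $h$ are linked, and the groups are the connected components. \emph{Ward's rule} requires $M$. Starting from singletons, it repeatedly joins the two groups $S,S'$ of least cost $\frac{|S||S'|}{|S|+|S'|}\|\bar x_S-\bar x_{S'}\|^2$, where bars denote means, until at most $M$ groups remain.

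\medskip
\noindent\textbf{Screening.}
This is the step we add, just before merging. Fix constants $q\in(0,1)$ and $r>0$. Trajectory $\ell$ is retained if its anchor attracts its neighbors and it has not itself moved far:
\begin{enumerate}[label=(S\arabic*)]
\item $\overline B(a_\ell,r)\subseteq\cQ$, and $\|x_{1,i}-a_\ell\|\le q\|a_i-a_\ell\|+4\rho+h$ whenever $\|a_i-a_\ell\|\le r$;
\item $\|x_{T,\ell}-a_\ell\|\le r$.
\end{enumerate}
If no trajectory passes, all are retained. The test reads only the anchors and the noisy iterates, so it is post-processing and uses no privacy budget \citep[Proposition~2.1]{DR}.

\section{Estimation Error Bounds}\label{sec:theory}

Throughout, $p$, $K$, $\cQ$ and the tuning constants are fixed, and implied constants may depend on them. The privacy parameters may vary with $n$.

\begin{assumption}[Kernel]\label{as:kernel}
Let $\beta>2$. The kernel $K$ integrates to one, and its moments of orders $1,\dots,\lfloor\beta\rfloor$ vanish. Both $K$ and $\nabla K$ are bounded and Lipschitz, and $\int(1+\|u\|^\beta)(|K(u)|+\|\nabla K(u)\|)\,du<\infty$.
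\end{assumption}

\begin{assumption}[Model]\label{as:model}
The density $p$ is bounded and has exactly $M$ modes $\mu_1,\dots,\mu_M$. Each has a \emph{basin} $D_j=\overline B(\mu_j,r_j)\subseteq\cQ$, $r_j>0$, on a neighborhood of which $p$ is positive and $\beta$-H\"older. For some $0<\alpha\le H$,
\[
-HI_d\preceq\nabla^2\log p\preceq-\alpha I_d\qquad\text{on }D:=D_1\cup\dots\cup D_M .
\]
\end{assumption}

\begin{assumption}[Tuning]\label{as:tuning}
\leavevmode
\begin{enumerate}[label=(\roman*)]
\item The constants satisfy $0<\pf\le\inf_Dp$, $A\ge\sup_D\|\nabla p\|$, $0<\eta\le1/H$, $1-\eta\alpha\le q<1$ and $2r\le\min_jr_j$.
\item $m=\lceil n/\log n\rceil$ and $T=\lceil C_T\log n\rceil$, with $C_T\ge1$ so large that $q^{T-1}\le n^{-1/2}$.
\item $\hd\asymp(\log n/n)^{1/(d+2\beta)}$, $\rho\asymp(\log n)^{-1/d}$ and $k\asymp M\log n$, with $k$ so large that $\cQ$ can be covered by $k$ sets of diameter at most $\rho$.
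\item Either $\varepsilon=O(1)$ or $\log(1/\delta)=n^{o(1)}$, and
\[
h\asymp\Big(\frac{\log n}{n}\Big)^{\frac1{d+2\beta}}+\Big(\frac{T\log^3(n/\delta)}{n^2\varepsilon^2}\Big)^{\frac1{2d+2\beta}}\longrightarrow0 .
\]
\end{enumerate}
\end{assumption}

\begin{remark}[Comparison with BA]
Assumption~\ref{as:kernel} follows from Assumption~1 of BA. Assumption~\ref{as:model} restates their Assumptions~2 and~4 with their basins and box. Their choices of $\pf$, $A$ and $\eta$ satisfy (i). In proving their Proposition~4.4 they also bound $k$ from below by covering $\cQ$; since $\rho^{-d}\asymp\log n$, this only constrains a constant. The bandwidth is the one used in the proof of their Theorem~4.3. Their bound on $\sigma$ tacitly needs a restriction like the first clause of (iv), because $\varepsilon_{\mathrm{iter}}$ stops growing with $\varepsilon$.
\end{remark}

\subsection{Local Convergence}

Write $\tau=\sqrt{\log n/(nh^{d+2})}$. Three lemmas control the error made in one step.

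\begin{lemma}[Scales]\label{lem:scales}
We have $h^{2(\beta-1)}\asymp R_n$, $\ n^{-1/2}+\tau+\sigma\sqrt{\log n}\lesssim h^{\beta-1}=o(h)$, and $\tau\sqrt{\log n}=o(h)$.
\end{lemma}

\begin{lemma}[Bias]\label{lem:bias}
We have $\sup_D\|\bar V-V\|\lesssim h^{\beta-1}$. Moreover, if $p$ is $C^1$ near a point $y$ and $y_n\to y$, then $\bar V(y_n)\to V(y)$.
\end{lemma}

\begin{definition}[Good event]
For a constant $C_0$, let $\cG$ be the event that
\begin{enumerate}[label=\textup{(G\arabic*)}]
\item $\sup_\cQ\|V_{[n]}-\bar V\|\le C_0\tau$ and $\sup_\cQ\frac1n\sum_i\|v_i\|^2\le C_0h^{-d-2}$;
\item $\sup_\cQ\|V_{\cB_t}-\bar V\|\le C_0\tau\sqrt{\log n}$ and $\|z_{t,\ell}\|\le C_0\sigma\sqrt{\log n}$ for all $t<T$ and $\ell\le k$.
\end{enumerate}
Let $\sX$ be the set of samples for which $\Pr(\cG\mid\cX)\ge1-n^{-4}$.
\end{definition}

\begin{lemma}[Concentration]\label{lem:good}
For a suitable $C_0$ and all large $n$, $\Pr(\cG)\ge1-n^{-8}$ and $\Pr(\cX\in\sX)\ge1-n^{-4}$. Every sample in $\sX$ satisfies \textup{(G1)}.
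\end{lemma}

\begin{theorem}[Local convergence]\label{thm:local}
Suppose Assumptions~\ref{as:kernel}--\ref{as:tuning} hold, $n$ is large, and $a_\ell\in D_j$.
\begin{enumerate}[label=(\roman*)]
\item On $\cG$, trajectory $\ell$ never leaves $D_j$, and
\[
\|x_{1,\ell}-\mu_j\|\le q\|a_\ell-\mu_j\|+h,\qquad\|x_{T,\ell}-\mu_j\|\le h/4 .
\]
\item If $\cX\in\sX$, then $\EE\big[\|x_{T,\ell}-\mu_j\|^2\one_\cG\mid\cF_1\big]\lesssim R_n$.
\end{enumerate}
\end{theorem}

Conditioning on $\cF_1$ lets us select trajectories after seeing their first step, as (S1) does.

\subsection{Initialization and Screening}

The next two propositions are deterministic, and both are under Assumptions~\ref{as:kernel}--\ref{as:tuning}. The lower bound on $k$ enters only through the first.

\begin{proposition}[Coverage]\label{prop:cover}
For large $n$, every point of $\cQ$ is within $2\rho$ of an anchor. In particular, every basin contains an anchor.
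\end{proposition}

Let $S_j$ be the set of indices $\ell$ that satisfy (S1) and have $a_\ell\in D_j$. This set is $\cF_1$-measurable.

\begin{proposition}[Screening]\label{prop:screen}
For large $n$, the following hold on $\cG$.
\begin{enumerate}[label=(\roman*)]
\item Each $S_j$ is nonempty, and all its members are retained.
\item If $p$ is $C^1$ in the interior of $\cQ$, then no other index is retained.
\end{enumerate}
\end{proposition}

\subsection{Global Control}

Let $\hat\mu_j$ be a point of the output $\hM$ nearest to $\mu_j$. Whenever Ward's rule is used we assume $kh^2\to0$, as BA do in their analysis of that rule.

\begin{theorem}[Global convergence]\label{thm:global}
Suppose Assumptions~\ref{as:kernel}--\ref{as:tuning} hold and $n$ is large. Then $\Pr(\cX\in\sX)\ge1-n^{-4}$, and the following hold for every $\cX\in\sX$.
\begin{enumerate}[label=(\alph*)]
\item Screening followed by the radius rule gives
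\begin{equation}\label{eq:main}
\EE\big[\|\hat\mu_j-\mu_j\|^2\mid\cX\big]\lesssim R_n\qquad\text{for every }j\in[M].
\end{equation}
The same bound holds if $\hM$ is the set of all $k$ endpoints, unscreened and unmerged.
\item If $p$ is $C^1$ in the interior of $\cQ$, then screening followed by either merge rule gives \eqref{eq:main}, and on $\cG$ the output consists of exactly the $M$ points $\hat\mu_1,\dots,\hat\mu_M$.
\item Omit the screening and allow any $k=O(\log n)$. Let $\cE$ be the event that all anchors lie in $D$ and every basin contains one. Then either merge rule outputs exactly the $M$ points $\hat\mu_1,\dots,\hat\mu_M$ on $\cG\cap\cE$, and \eqref{eq:main} holds with $\one_\cE$ inside the expectation.
\end{enumerate}
\end{theorem}

Part (a) is the recovery guarantee announced in the introduction of BA, and part (b) is the conclusion of their Theorem~4.5. Since $\Pr(\cG\mid\cX)\ge\frac12$, the bounds remain true if we also condition on $\cG$, which is the form used in their proof. By the last sentence of (a), screening can be avoided in \eqref{eq:main} by lowering the merge radius to $h^{\beta-1}/k$, since every group then has diameter at most $h^{\beta-1}$. For the unscreened rule with radius $h$ we claim nothing outside $\cE$.

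Part (c) would give the printed theorem if $\cE$ had high probability, and Proposition~4.4 of BA asserts that it does. However, the proof of that proposition takes $p$ outside the basins to lie below the lowest mode, which does not follow from the assumptions. The gap cannot be closed.

\begin{proposition}[The printed statement fails]\label{prop:counter}
Let $d=M=1$.
\begin{enumerate}[label=(\roman*)]
\item There are two densities that satisfy Assumption~\ref{as:model} with the same constants and box, define the same distribution, and have different modes. Hence no estimator that releases exactly $M$ points is consistent for both.
\item Fix $\varepsilon$ and $\varepsilon_{\mathrm{init}}$, and let $\delta=n^{-2}$. There is a $C^\infty$ density satisfying Assumption~\ref{as:model} for which, with probability tending to one, the unscreened radius rule releases a point bounded away from the mode. This holds for every choice of the constants in $k$ and $\rho$.
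\end{enumerate}
\end{proposition}

\section{Discussion}\label{sec:discussion}

The proof shows which parts of \textsc{DP-GRAMS} produce the rate. Suppression around the anchors matters, while the density-aware weights do not; a fixed public net would serve equally well. The correlation of the noise also plays no role. Independent noise of scale $\sqrt k\,\sigma$ would cost only one more logarithm inside the second term of \eqref{eq:rate}.

Our subject has been the error bound. The privacy calibration and the minimax lower bound of BA are separate results, which we neither use nor re-examine. The screening constants $q$ and $r$ require bounds on the curvature and on the basin radii, as the choices of $C_T$ and $\eta$ in BA already do. Selecting all of these privately from the data is a natural next question.

\appendix

\section{Proofs}\label{sec:proofs}

We prove the local theorem, then the global one, and then the three lemmas. The counterexamples come last and are not used elsewhere. Throughout, $n$ is large; in particular $h\le1$.

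\subsection{Local convergence}

Wherever $p$ is differentiable, define the population ascent map $F(x)=x+\eta\Psi(V(x))$.

\begin{proof}[Proof of Theorem~\ref{thm:local}]
By Assumption~\ref{as:tuning}(i), $\Psi(V)=\nabla\log p$ on $D_j$. This gradient vanishes at $\mu_j$, so for $x\in D_j$,
\[
F(x)-\mu_j=\Big(I_d+\eta\int_0^1\nabla^2\log p\big(\mu_j+s(x-\mu_j)\big)\,ds\Big)(x-\mu_j).
\]
The matrix is symmetric with eigenvalues in $[0,q]$, and hence $\|F(x)-\mu_j\|\le q\|x-\mu_j\|$.

Drop the index $\ell$. Put $e_t=\|x_{t+1}-F(x_t)\|$ if $x_t\in D_j$, and $e_t=0$ otherwise. Whenever $x_t\in D_j$,
\begin{align}
\|x_{t+1}-\mu_j\|&\le q\|x_t-\mu_j\|+e_t,\label{eq:step}\\
e_t&\lesssim\|V_{\cB_t}(x_t)-\bar V(x_t)\|+h^{\beta-1}+\|z_t\|,\label{eq:error}
\end{align}
where \eqref{eq:error} uses the Lipschitz property of $\Psi$ and Lemma~\ref{lem:bias}.

(i) On $\cG$, \eqref{eq:error}, (G2) and Lemma~\ref{lem:scales} give $e_t\le\xi$ for all $t$, with a deterministic $\xi=o(h)$. As $\xi\le\min\{h,(1-q)r_j\}$, \eqref{eq:step} gives the bound on $x_1$ and shows by induction that every $x_t$ lies in $D_j$. Iterating \eqref{eq:step} from $t=1$, we get on $\cG$
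\begin{equation}\label{eq:unroll}
\|x_T-\mu_j\|\le r_jn^{-1/2}+\sum_{t=1}^{T-1}q^{T-1-t}e_t .
\end{equation}
The right side is at most $r_jn^{-1/2}+\xi/(1-q)=o(h)$.

(ii) Given $\cF_t$, the point $x_t$ is fixed and $\cB_t$ is uniform. The sample satisfies (G1). So if $x_t\in D_j$, then \eqref{eq:variance} gives
\[
\EE\big[\|V_{\cB_t}(x_t)-\bar V(x_t)\|^2\mid\cF_t\big]\lesssim\frac1{mh^{d+2}}+\tau^2\le2\tau^2 .
\]
By \eqref{eq:error} and Lemma~\ref{lem:scales}, $\EE[e_t^2\mid\cF_t]\lesssim\tau^2+h^{2(\beta-1)}+d\sigma^2\lesssim R_n$. For $t\ge1$ the same bound therefore holds given $\cF_1$. By Minkowski's inequality, the right side of \eqref{eq:unroll} has second moment $O(R_n)$ given $\cF_1$.
\end{proof}

\subsection{Global convergence}

\begin{proof}[Proof of Proposition~\ref{prop:cover}]
Suppose a grid point $g$ is farther than $\rho$ from every anchor. Then $g$ is always active, so no reactivation occurs, and $g,a_1,\dots,a_k$ are pairwise more than $\rho$ apart. This is impossible, because $k$ sets of diameter at most $\rho$ cover $\cQ$. Finally, every point of $\cQ$ is within $\sqrt d\,\hd\le\rho$ of a grid point.
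\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:screen}]
(i) Choose $\ell$ with $\|a_\ell-\mu_j\|\le2\rho$. Then $\overline B(a_\ell,r)\subseteq D_j\subseteq\cQ$. For $a_i$ in this ball, Theorem~\ref{thm:local}(i) gives
\[
\|x_{1,i}-a_\ell\|\le q\|a_i-\mu_j\|+h+2\rho\le q\|a_i-a_\ell\|+4\rho+h,
\]
so $\ell\in S_j$. Now let $\ell$ be any member of $S_j$. Taking $i=\ell$ in (S1) gives $\|x_{1,\ell}-a_\ell\|\le4\rho+h$. With Theorem~\ref{thm:local}(i), this yields $(1-q)\|a_\ell-\mu_j\|\le4\rho+2h$. Thus $a_\ell$ and $x_{T,\ell}$ are both within $o(1)$ of $\mu_j$, and (S2) holds.

(ii) Suppose the claim fails for infinitely many $n$. For each of them fix an outcome in $\cG$ with an anchor $b_n\notin D$ that satisfies (S1). Along a subsequence, $b_n\to b$. Then $\overline B(b,r)\subseteq\cQ$, and $b$ is not a mode, since $\|b-\mu_j\|\ge r_j$ for all $j$.

Fix $y$ with $0<\|y-b\|<r$. By Proposition~\ref{prop:cover} there are anchors $y_n\to y$. By (G2) and Lemmas~\ref{lem:scales} and~\ref{lem:bias}, the first iterate from $y_n$ tends to $F(y)$. Passing to the limit in (S1),
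\[
\|F(y)-b\|\le q\|y-b\|<\|y-b\|,\qquad\text{so}\qquad\langle F(y)-y,\,y-b\rangle<0 .
\]
But $F(y)-y$ is a positive multiple of $\nabla p(y)$. Hence $p$ decreases strictly along every ray from $b$, up to distance $r$. So $b$ is a mode, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:global}]
The probability bound is in Lemma~\ref{lem:good}. We first dispose of $\cG^c$. Every released point is an average of endpoints, so it lies within
\[
U=\operatorname{diam}\cQ+\eta TA/\pf+\eta\sum_{t,\ell}\|z_{t,\ell}\|
\]
of every mode. Since $kT\lesssim\log^2n$ and $\sigma\to0$, we have $\EE[U^4\mid\cX]\lesssim\log^8n$. By the Cauchy--Schwarz inequality, $\EE[U^2\one_{\cG^c}\mid\cX]\lesssim n^{-2}\log^4n=o(R_n)$. It remains to work on $\cG$.

(a) The endpoints indexed by $S_j$ are retained and lie within $h/4$ of $\mu_j$. Any other retained trajectory starts outside $D_j$, so by (S2) it ends at distance at least $r_j-r\ge r>2h$ from $\mu_j$. Therefore $S_j$ is one of the groups of the radius rule. By convexity,
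\begin{equation}\label{eq:average}
\|\hat\mu_j-\mu_j\|^2\one_\cG\le\frac1{|S_j|}\sum_{\ell\in S_j}\|x_{T,\ell}-\mu_j\|^2\one_\cG ,
\end{equation}
where an empty average is zero. As $S_j$ is $\cF_1$-measurable, Theorem~\ref{thm:local}(ii) gives \eqref{eq:main}. For the unmerged endpoints, apply Theorem~\ref{thm:local}(ii) to the first anchor in $D_j$.

(b) By Proposition~\ref{prop:screen}(ii), the radius rule has no groups other than $S_1,\dots,S_M$. Ward's rule finds the same groups. Indeed, suppose that more than $M$ groups remain and that each is contained in some $S_j$. Two of them lie in the same $S_j$, and joining these costs at most $kh^2=o(1)$. Joining groups from $S_i$ and $S_j$ with $i\ne j$ costs at least $\frac12(\|\mu_i-\mu_j\|-h)^2$, so it never happens. Under either rule, the output is thus the $M$ means of the $S_j$, and \eqref{eq:average} applies.

(c) On $\cG\cap\cE$, the $\cF_1$-measurable sets $I_j=\{\ell:a_\ell\in D_j\}$ are nonempty and exhaust $[k]$, and the endpoints indexed by $I_j$ lie within $h/4$ of $\mu_j$. So they are the groups of the radius rule, and the argument for (b) applies with $I_j$ in place of $S_j$.
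\end{proof}

\subsection{Proofs of auxiliary lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:scales}]
The relation $h^{2(\beta-1)}\asymp R_n$ is the choice of $h$. From $h^{d+2\beta}\gtrsim\log n/n$ we get $n^{-1/2}\le\tau\lesssim h^{\beta-1}$. Since $\beta>2$, we also get $h^{\beta-1}=o(h)$ and $\tau^2h^{-2}\log n=\log^2n/(nh^{d+4})\to0$.

It remains to bound $\sigma$. Put $\lambda=\log(n/\delta)$. By concavity, $\log(1+y)\ge y/(e-1)$ on $[0,e-1]$. Hence the denominator of $\sigma$ in \eqref{eq:sigma} is at least $n\varepsilon_{\mathrm{iter}}/(e-1)$, and the first entry of the minimum is at least $m/n$. Using $T/\varepsilon\le T+T/\varepsilon^2$, we find $\varepsilon_{\mathrm{iter}}^{-2}\lesssim\log^2n+T\lambda/\varepsilon^2$. Therefore
\[
h^{2d+2}\sigma^2\log n\lesssim\frac{T\lambda^3}{n^2\varepsilon^2}+\frac{\lambda\log^3n}{n^2}.
\]
The first term is $O(h^{2d+2\beta})$. If $\varepsilon=O(1)$, the second is at most a constant times the first. If $\lambda=n^{o(1)}$, the second is $n^{-2+o(1)}$, which is $O(h^{2d+2\beta})$ because $(2d+2\beta)/(d+2\beta)<2$.
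\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:bias}]
A change of variables gives $\bar V(x)=\int\big(K(u),h^{-1}\nabla K(u)\big)\,p(x-hu)\,du$. If $p$ is replaced by a polynomial $P$ of degree at most $\lfloor\beta\rfloor$, the integral equals $(P(x),\nabla P(x))$, by the moment conditions and one integration by parts. So if $P$ has the same value and gradient as $p$ at $x$, then
\begin{equation}\label{eq:bias}
\|\bar V(x)-V(x)\|\le\int\big(|K(u)|+\|\nabla K(u)\|\big)\,\frac{|(p-P)(x-hu)|}{h}\,du .
\end{equation}
For $x\in D$, let $P$ be the Taylor polynomial of degree $\lfloor\beta\rfloor$ at $x$. Then $|(p-P)(x')|\lesssim\|x'-x\|^\beta$, uniformly in $x\in D$ and $x'\in\R^d$. For $x'$ within a fixed small distance of $x$ this is Taylor's theorem, and for other $x'$ it holds because $p$ and the coefficients of $P$ are bounded. Now \eqref{eq:bias} gives the first claim.

For the second, take $x=y_n$ and the Taylor polynomial of degree one. The fraction in \eqref{eq:bias} is then $O(\|u\|)$, uniformly in $n$, and tends to zero for each $u$. By dominated convergence $\bar V(y_n)-V(y_n)\to0$, and $V$ is continuous at $y$.
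\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:good}]
Let $\varphi$ be bounded, Lipschitz and integrable. Let $f(x)$ be the average of $h^{-d}\varphi((x-X_i)/h)$ over $N$ i.i.d.\ observations, where $m\le N\le n$. Since $p$ is bounded, each summand has mean $O(1)$, and its absolute value and variance are $O(h^{-d})$. Take $s=C\sqrt{\log n/(Nh^d)}$, which tends to zero. For $C$ large, \eqref{eq:bernstein} gives $\Pr(|f(x)-\EE f(x)|>s)\le n^{-2d-10}$ for each $x$. Apply this on an $n^{-2}$-net of $\cQ$ with $O(n^{2d})$ points. Both $f$ and $\EE f$ have Lipschitz constant $O(h^{-d-1})=O(n)$, so passing from the net to $\cQ$ costs $O(1/n)\le s$. Thus
\[
\Pr\big(\sup\nolimits_\cQ|f-\EE f|>2s\big)\le n^{-9}.
\]

With $N=n$, take for $\varphi$ the kernel $K$, its partial derivatives, and $K^2+\|\nabla K\|^2$. This gives (G1). The set $\cB_t$ is independent of the sample, so the observations it indexes are $m$ i.i.d.\ draws from $p$. The case $N=m$ therefore gives the first half of (G2). For the second half, the Gaussian tail bound gives $\Pr(\|z_{t,\ell}\|>C_0\sigma\sqrt{\log n})\le n^{-9}$ when $C_0$ is large. A union bound over these $O(\log^2n)$ events yields $\Pr(\cG^c)\le n^{-8}$.

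Markov's inequality, applied to $\Pr(\cG^c\mid\cX)$, now gives $\Pr(\cX\notin\sX)\le n^{-4}$. Finally, (G1) depends only on the sample, so it holds whenever $\Pr(\cG\mid\cX)>0$.
\end{proof}

\subsection{Counterexamples}

\begin{proof}[Proof of Proposition~\ref{prop:counter}]
(i) The density of $\frac12\mathcal N(-3,1)+\frac12\mathcal N(3,1)$ has two nondegenerate modes $\pm\mu$. Let $p_+$ be this density with its value at $-\mu$ changed to zero, and let $p_-(x)=p_+(-x)$. The only mode of $p_\pm$ is $\pm\mu$. Both satisfy Assumption~\ref{as:model} on a large symmetric box, and they agree almost everywhere.

(ii) Take a positive $C^\infty$ density that rises to a nondegenerate mode $\mu$, falls, rises to a higher value that it keeps on a compact interval $J$ of positive length, and falls again. Let it be strictly monotone on each of the four rising or falling stretches. Its only mode is $\mu$. Let $\cQ$ contain $J$ and $D_1$ in its interior.

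By \eqref{eq:bernstein} and a union bound over the $O(n)$ grid points, $\max_g|w(g)/(2\hd)-p(g)|\to0$ in probability. So for each $c>0$ there is $c'>0$ such that, with probability tending to one, every grid point at distance at least $c$ from $J$ has at most $\exp(-c'n\hd/k)$ times the weight of a grid point in $J$. Since $n\hd/k$ grows like a power of $n$, $\dist(a_1,J)\to0$ in probability.

Near $J$, the map $F$ moves points toward $J$. It moves them by $o(\dist(x,J))$, because $p'$ and $p''$ vanish on $J$. Hence $\dist(F(x),J)\le\dist(x,J)$ on a neighborhood of $J$. As $p$ is smooth, the bias bound, and with it \eqref{eq:error}, holds on that neighborhood too. On $\cG$, each step taken there thus increases the distance to $J$ by at most $h$. The group containing $x_{T,1}$ has diameter at most $kh$, and $(T+k)h\to0$. So the distance from its mean to $J$ tends to zero in probability, whereas $\dist(\mu,J)>0$.
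\end{proof}

\end{document}
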